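\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\cost}{cost}
\newcommand{\R}{\mathbb{R}}

\title{Average-Distance Hedonic Games on the Line Have a Nonempty Transferable-Utility Core When Agents Are Happy in Isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a metric hedonic game on the line, agents with real values split into coalitions. Under the \textsc{Average} cost function, each agent pays its mean distance to the other members. De la Haye, Lenzner, Soheil and Wunderlich showed that the social optimum of this game can be unstable. They left open its structure and the analysis of the core.

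We show that side payments reconcile efficiency with stability against group deviations, provided that a lone agent has distance cost zero. For every fixed fee per coalition, the optimal total cost can be divided so that no set of agents, contiguous or not, gains by forming its own coalition. If instead the number of coalitions is capped at $k$, the same holds at a market-clearing fee. The optimum, the fee and the payments can be computed in polynomial time. These results extend to every nonnegative convex loss of the distance that vanishes at zero, and more generally to Monge dissimilarities. For the \textsc{Maximum} and \textsc{Cutoff} cost functions, the core can be empty.

The proof rounds any fractional coalition structure to a lottery over sorted ones without increasing the expected cost. It also shows that the triangle-inequality relaxation of $k$-means has no integrality gap on the line, or on coordinatewise monotone point sequences, for any $k$.
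\end{abstract}

\section{Introduction}

Suppose that a language school divides its learners into classes. Everyone prefers classmates of about their own level, and every class needs a tutor. The school would like to minimize the total mismatch. However, any group of learners may leave and hire a tutor of its own. Can the school set individual tuition so that each class pays for its tutor and no group wants to leave?

Without money, this is a metric hedonic game on the line, as studied by de la Haye, Lenzner, Soheil and Wunderlich~\cite{HLSW}. They consider three cost functions: \textsc{Average}, \textsc{Maximum} and \textsc{Cutoff}. For each of them, a single agent may want to abandon the social optimum. They propose the core, and cooperation among deviating agents more broadly, as directions for further work. They also conjecture that \textsc{Average} optima are sorted, that is, consist of intervals.

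We answer the school's question for all three cost functions. The answer is always yes for \textsc{Average}, and it can be no for the other two.

\begin{example}\label{ex:intro}
Take the values $1,1,1,4,6,8,8$ with \textsc{Average} costs and two tutors, an instance from~\cite{HLSW}. The optimum is $\{\{1,1,1\},\{4,6,8,8\}\}$. The agent with value $4$ would lower its cost from $10/3$ to $3$ by changing sides.

Now charge a fee of $6$ per coalition, and arrange payments so that the agents' total burdens, mismatch plus money, are
\[
2,\ 2,\ 2,\ \tfrac{16}{3},\ 4,\ 3,\ 3 .
\]
Each coalition exactly covers its own mismatch and its fee. To join the left coalition and compensate its members, the agent with value $4$ would have to bear $6>16/3$. No other set of agents gains by leaving either (Appendix~\ref{app:intro}). \hfill$\vartriangleleft$
\end{example}

\subsection{Model}\label{sec:model}

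\noindent\textbf{Agents and Coalition Structures.}
The agents are $[n]=\{1,\dots,n\}$, with values $v_1\le\dots\le v_n$. A \emph{coalition} is a nonempty set of agents, and a \emph{coalition structure} is a partition of $[n]$ into coalitions. It is \emph{sorted} if every coalition is an interval of $[n]$. We write $C_{<x}=\{y\in C:y<x\}$, and similarly $C_{>x}$. Further, $a_+=\max\{a,0\}$.

\medskip\noindent\textbf{Cost Functions.}
A \emph{dissimilarity} is a symmetric function $D\colon[n]^2\to\R_{\ge0}$ with $D(x,x)=0$. Fix $\sigma\in\{0,1\}$ and put $m_C=\max\{|C|-\sigma,1\}$. The cost of an agent $x\in C$ and the social cost of $C$ are
\[
\cost(x,C)=\frac1{m_C}\sum_{z\in C}D(x,z),\qquad
\SC(C)=\sum_{x\in C}\cost(x,C)=\frac{2}{m_C}\sum_{\substack{x,z\in C\\ x<z}}D(x,z).
\]
The social cost of a coalition structure is the sum over its coalitions. For $\sigma=1$ an agent averages over the other members, as in~\cite{HLSW}. For $\sigma=0$ it also counts itself, as in $k$-means clustering.

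\textsc{Average} is the case $\sigma=1$ and $D(x,z)=|v_x-v_z|$. \textsc{Cutoff} with threshold $\lambda$ is the case $\sigma=1$ in which $D(x,z)$ is the indicator of $|v_x-v_z|>\lambda$. Under \textsc{Maximum}, agent $x$ instead pays $\max_{z\in C}|v_x-v_z|$. Throughout, singletons have social cost zero. This is the \emph{happy in isolation} setting of~\cite{HLSW}.

A dissimilarity is \emph{monotone} if $D(x',z')\le D(x,z)$ whenever $x\le x'\le z'\le z$. It is \emph{Monge} if
\begin{equation}\label{eq:monge}
D(x,z')+D(x',z)\le D(x,z)+D(x',z')\qquad\text{whenever }x\le x'\le z'\le z.
\end{equation}
Taking $x'=z'=y$ gives
\begin{equation}\label{eq:between}
D(x,y)+D(y,z)\le D(x,z)\qquad\text{whenever }x\le y\le z,
\end{equation}
so Monge dissimilarities are monotone. If $g\colon\R_{\ge0}\to\R_{\ge0}$ is convex and $g(0)=0$, then $g(|v_x-v_z|)$ is Monge. This covers \textsc{Average} and the squared distances suggested in~\cite{HLSW}. Sums of Monge dissimilarities are Monge.

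\medskip\noindent\textbf{Stability Concept.}
Let $\OPT_k$ be the least social cost of a structure with at most $k$ coalitions. For a \emph{fee} $p\ge0$, the \emph{total cost} of a structure $\mathcal C$ is $\SC(\mathcal C)+p|\mathcal C|$. We denote its minimum by $\OPT(p)$.

An \emph{allocation} $\pi\in\R^n$ gives each agent a share of the total cost, and we write $\pi(C)=\sum_{x\in C}\pi_x$. A coalition $C$ \emph{blocks} $\pi$ if $\pi(C)>\SC(C)+p$. The \emph{core} for the fee $p$ consists of the allocations with $\pi([n])=\OPT(p)$ that no coalition blocks.

Take a core allocation and a structure of minimum total cost. Summing the inequalities $\pi(C)\le\SC(C)+p$ over this structure shows that each of them is an equality. Hence, if agent $x\in C$ pays $\pi_x-\cost(x,C)$ in money, the payments within $C$ add up to exactly the fee. No subsidy and no transfer between coalitions is needed.

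\medskip\noindent\textbf{Fractional Structures.}
A \emph{fractional coalition structure} gives each coalition a weight $w_C\ge0$ such that $\sum_{C\ni x}w_C=1$ for every agent $x$. Its size is $|w|=\sum_Cw_C$, and its social cost is $\SC(w)=\sum_Cw_C\SC(C)$.

\subsection{Related Work}

Milchtaich and Winter~\cite{MW} proved that \textsc{Average} games have sorted equilibria with respect to moves of single agents; see also Ahmadi et al.~\cite{Ahmadi}. The closest work is~\cite{HLSW}, which compares equilibria with optima and gives partial results toward its conjecture for two coalitions.

By the theorem of Bondareva and Shapley~\cite{Bondareva,Shapley}, applied to partitioning games as in Kaneko and Wooders~\cite{KW}, the core is nonempty exactly if no fractional structure has smaller total cost than the optimum. Two classical settings on the line have this property. In the consecutive games of Greenberg and Weber~\cite{GW}, only intervals need to be considered as deviating coalitions. In facility location games, each agent pays for its distance to a center; see Kolen~\cite{Kolen} and Goemans and Skutella~\cite{GS}.

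\textsc{Average} costs are not distances to a center on the line. Nor is it enough to check intervals. For the values $0,0,1,2,2$ and the fee $6$, the grand coalition has total cost $12$, and no interval blocks the allocation $(3,3,0,3,3)$. Yet $\{0,0,2,2\}$ blocks it, as its total cost is $16/3+6<12$.

For $\sigma=0$, our objective is that of kernel $k$-means and energy clustering~\cite{FRV}. Sorted optima for ordinary $k$-means on the line go back to Fisher~\cite{Fisher}, and fast algorithms rest on a quadrangle inequality for interval costs~\cite{Gronlund}. De Rosa and Khajavirad~\cite{DK} introduced a linear relaxation of $k$-means based on triangle inequalities and gave conditions under which it recovers two planted clusters.

Our proof uses two standard devices. One is ironing, or isotonic regression~\cite{Barlow,Myerson}. The other is rounding by a random shift, as used for location games in~\cite{GS}. The new ingredients are the index to which we apply them and a decomposition of the social cost that is adapted to the ironing.

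\subsection{Our Contribution}

Table~\ref{tab:results} summarizes the results. Our main result, Theorem~\ref{thm:core}, is that the core is nonempty for every Monge dissimilarity and every fee. It also provides a market-clearing fee for every cap $k$, and a polynomial-time algorithm.

This rests on Theorem~\ref{thm:round}, which replaces a fractional structure by a lottery over sorted structures. The lottery does not depend on the dissimilarity, and it is at least as good for all Monge dissimilarities at once. As a by-product, a sorted optimum exists for every $k$. This confirms the existence form of the conjecture of~\cite{HLSW} for agents who are happy in isolation. The same rounding shows that the relaxation of De Rosa and Khajavirad is exact for Monge dissimilarities (Theorem~\ref{thm:lp}).

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & \textsc{Average}, any Monge $D$ & \textsc{Cutoff} & \textsc{Maximum}\\ \hline\hline
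Core nonempty for every fee & yes (T\ref{thm:core}) & no (T\ref{thm:empty}) & no (T\ref{thm:empty})\\ \hline
Recoverable part of $\OPT(p)$ & all (T\ref{thm:core}) & at least half (P\ref{prop:half}) & not determined\\ \hline
Sorted optimum always exists & yes (T\ref{thm:core}) & no \cite{HLSW} & no \cite{HLSW}\\ \hline
\end{tabular}
\caption{Results for agents who are happy in isolation. The second row shows how much of the optimal total cost can always be charged without creating a blocking coalition.}\label{tab:results}
\end{table}

Section~\ref{sec:frac} proves the rounding theorem, and Section~\ref{sec:core} derives its consequences. Section~\ref{sec:other} treats \textsc{Maximum} and \textsc{Cutoff}.

\section{Fractional Coalition Structures}\label{sec:frac}

This section shows that overlapping fractional coalitions have no advantage over sorted structures.

\begin{theorem}\label{thm:round}
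Let $\sigma\in\{0,1\}$ and let $w$ be a fractional coalition structure. There is a lottery over sorted coalition structures, depending only on $w$ and $\sigma$, with the following properties.
\begin{enumerate}
\item[(i)] The number of coalitions is always at most $\lceil |w|\rceil$, and at most $|w|$ in expectation.
\item[(ii)] For every Monge dissimilarity, the expected social cost is at most $\SC(w)$.
\end{enumerate}
\end{theorem}

We first define the lottery. We then split the social cost into nonnegative pieces and compare the lottery with $w$ piece by piece. Throughout the section, $D$ is Monge.

\subsection{The Lottery}

We keep only $O(n^2)$ numbers from $w$. A \emph{profile} is a real vector $(d,Z,N,t)$ with entries $d_x,N_x$ for $x\in[n]$, entries $Z_{xz}$ for $x<z$, and one entry $t$. Its \emph{cost} is $2\sum_{x<z}D(x,z)Z_{xz}$. The profile of a coalition $C$ is
\begin{equation}\label{eq:profile}
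d_x=\mathbf 1[x\in C],\qquad
Z_{xz}=\frac{d_xd_z}{m_C},\qquad
N_x=(1-d_x)\min\Big\{\frac{|C_{<x}|}{m_C},1\Big\},\qquad t=1,
\end{equation}
and its cost is $\SC(C)$. The profile of $w$ is the sum of these profiles with weights $w_C$. It has $d=\mathbf 1$, $t=|w|$ and cost $\SC(w)$.

For a sorted structure, $N_x$ is the number of coalitions to the left of the coalition of $x$. In general, $N$ need not be monotone, so we iron it. Let $S(s)=\sum_{x\le s}N_x$ for $0\le s\le n$, and let $\bar S$ be the greatest convex minorant of $S$. Then $\bar N_x=\bar S(x)-\bar S(x-1)$ is nondecreasing in $x$. We call the maximal intervals on which $\bar N$ is constant \emph{blocks}, and we write $\bar N_X$ for the value on the block $X$.

\begin{lemma}\label{lem:iron}
For every block $X$, the value $\bar N_X$ is the mean of $N$ over $X$. The sum $\sum_{x\in X}h(x)(N_x-\bar N_X)$ is nonnegative if $h$ is nonincreasing, and nonpositive if $h$ is nondecreasing.
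\end{lemma}
\begin{proof}
Let $X=\{a,\dots,b\}$. The functions $S$ and $\bar S$ agree at $0$, at $n$, and wherever the slope of $\bar S$ changes. In particular they agree at $a-1$ and $b$, which gives the first claim. Summation by parts turns the sum into $\sum_{x=a}^{b-1}(h(x)-h(x+1))(S(x)-\bar S(x))$, and $S\ge\bar S$.
\end{proof}

The \emph{lottery of a profile} draws $U$ uniformly from $[0,1)$ and groups the agents by the value of $\lfloor\bar N_x+U\rfloor$. The result is sorted, and no block is split. Two blocks $X$ and $Y$ with $\bar N_X\le \bar N_Y$ lie in the same coalition with probability
\begin{equation}\label{eq:prob}
(1-\bar N_Y+\bar N_X)_+ .
\end{equation}

\subsection{Decomposing the Social Cost}

In this subsection, the blocks may be any partition of $[n]$ into intervals. We write $X<Y$ if $X$ lies entirely to the left of $Y$, and $X\le Y$ if $X<Y$ or $X=Y$. For blocks $X\le Y$, let
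\[
P(X,Y)=\{(x,z)\in X\times Y:x<z\}.
\]
For $(x,z)\in P(X,Y)$, let $J=J(x,z)$ be the interval from $\min X$ to $\max Y$. Note that $|J|-\sigma\ge1$. We define weights $\phi(x,z)$ by recursion on $z-x$ through
\begin{equation}\label{eq:rec}
D(x,z)=(|J|-\sigma)\,\phi(x,z)+\alpha(x,z)+\beta(x,z),
\end{equation}
where
\[
\alpha(x,z)=\sum_{x<y<\min Y}\phi(x,y),\qquad
\beta(x,z)=\sum_{\max X<y<z}\phi(y,z).
\]
Both sums are empty if $X=Y$. For a profile, put
\begin{equation}\label{eq:q}
q(x,z)=(|J|-\sigma)Z_{xz}+\sum_{y>\max J}Z_{xy}+\sum_{y<\min J}Z_{yz}.
\end{equation}
This quantity will play the role of the probability that $x$ and $z$ share a coalition.

\begin{lemma}\label{lem:decomp}
The cost of every profile equals $2\sum_{x<z}\phi(x,z)q(x,z)$. If $I$ is a union of consecutive blocks, then $\SC(I)=2\sum_{x,z\in I,\,x<z}\phi(x,z)$.
\end{lemma}
\begin{proof}
The weight $\phi(x,z)$ occurs in $\alpha(x,y)$ exactly if $y>\max J(x,z)$. It occurs in $\beta(y,z)$ exactly if $y<\min J(x,z)$. Multiplying \eqref{eq:rec} by $2Z_{xz}$ and summing over all pairs therefore gives the first claim.

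Now take the profile of $I$. If $x,z\in I$, then $J\subseteq I$ and $q(x,z)=(|J|-\sigma+|I\setminus J|)/(|I|-\sigma)=1$. Otherwise every term of \eqref{eq:q} vanishes, because $I$ is an interval.
\end{proof}

For $(x,z)\in P(X,Y)$ and $x<y<z$, define
\[
\omega(x,y,z)=\phi(x,z)-\mathbf 1[y\in Y]\,\phi(x,y)-\mathbf 1[y\in X]\,\phi(y,z).
\]
The next lemma is the only place where we use the Monge property.

\begin{lemma}\label{lem:weights}
Let $X\le Y$ be blocks.
\begin{enumerate}
\item[(i)] The weights on $P(X,Y)$ do not depend on the other blocks.
\item[(ii)] They are nonnegative.
\item[(iii)] With sums taken over $P(X,Y)$, the row sum $\sum_z\phi(x,z)$ is nonincreasing in $x\in X$, and the column sum $\sum_x\phi(x,z)$ is nondecreasing in $z\in Y$.
\item[(iv)] $\omega(x,y,z)\ge0$ for all $(x,z)\in P(X,Y)$ and $x<y<z$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $X=Y$, then $\phi(x,z)=D(x,z)/(|X|-\sigma)$ on $P(X,X)$. Parts (i) and (ii) are immediate, part (iii) holds because $D$ is nonnegative and monotone, and part (iv) is \eqref{eq:between}.

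Now let $X<Y$. Let $M$ be the set of agents between the two blocks, and put $\SC(\emptyset)=0$. Fix $(x,z)\in X\times Y$ and sum \eqref{eq:rec} over the pairs $(y,z)$ with $y\in M\cup Y$ and $y<z$. Each weight $\phi(y,z)$ occurs with coefficient $|J(y,z)|-\sigma$ in its own equation. It also occurs once, through $\beta$, for each agent of $(M\cup Y)\setminus J(y,z)$. The $\alpha$-terms add up to the total weight of the pairs inside $M$, which is $\SC(M)/2$ by Lemma~\ref{lem:decomp}. This gives the first of the following identities, and the second is its mirror image:
\begin{align}
(|M|+|Y|-\sigma)\,\beta(x,z)&=\sum_{y\in M\cup Y,\ y<z}D(y,z)-\tfrac12\SC(M),\label{eq:beta}\\
(|M|+|X|-\sigma)\,\alpha(x,z)&=\sum_{y\in X\cup M,\ y>x}D(x,y)-\tfrac12\SC(M).\label{eq:alpha}
\end{align}
If a coefficient on the left is zero, the corresponding $\beta$ or $\alpha$ is an empty sum. Together with \eqref{eq:rec}, this proves (i).

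Next we show that $\phi(x,z)$ is nondecreasing in $z\in Y$. Let $z,z+1\in Y$ and put $\Delta=D(x,z+1)-D(x,z)\ge0$. By \eqref{eq:beta},
\[
\beta(x,z+1)-\beta(x,z)=\frac{1}{|M|+|Y|-\sigma}\sum_{y\in M\cup Y,\ y\le z}\big(D(y,z+1)-D(y,z)\big).
\]
The sum has at most $|M|+|Y|-1$ terms, and each is at most $\Delta$ by \eqref{eq:monge}. So $\beta$ grows by at most $\Delta$, while $\alpha(x,z+1)=\alpha(x,z)$. By \eqref{eq:rec}, $\phi(x,z+1)\ge\phi(x,z)$. Symmetrically, $\phi(x,z)$ is nonincreasing in $x\in X$. This proves (iii).

By this monotonicity, it suffices to check (ii) for $x=\max X$ and $z=\min Y$. If $M=\emptyset$, then $\alpha(x,z)=\beta(x,z)=0$. Otherwise \eqref{eq:beta}, \eqref{eq:alpha} and \eqref{eq:between} give
\[
\alpha(x,z)+\beta(x,z)\le\frac1{|M|}\sum_{y\in M}\big(D(x,y)+D(y,z)\big)\le D(x,z).
\]
In both cases $\phi(x,z)\ge0$. Finally, (iv) follows from the monotonicity if $y\in X$ or $y\in Y$, and from (ii) if $y\in M$.
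\end{proof}

\subsection{Cost of the Lottery}

Any two intervals $X\le Y$ are blocks of some partition. By Lemma~\ref{lem:weights}(i), they determine $\phi$ and $q$ on $P(X,Y)$. We can therefore list the properties of a profile that the analysis needs without fixing the blocks in advance.

\begin{definition}\label{def:adm}
A profile is \emph{admissible} if
\begin{enumerate}
\item[(A1)] $Z_{xz}\ge0$ for all $x<z$,
\item[(A2)] $0\le N_x\le t-d_x$ for all $x$, and
\item[(A3)] for all intervals $X\le Y$,
\[
\sum_{(x,z)\in P(X,Y)}\phi(x,z)\big(q(x,z)-d_x+N_z-N_x\big)\ge0 .
\]
\end{enumerate}
\end{definition}

These are $O(n^4)$ homogeneous linear inequalities, so the admissible profiles form a polyhedral cone.

\begin{lemma}\label{lem:coalition}
The profile of every coalition $C$ is admissible.
\end{lemma}
\begin{proof}
Conditions (A1) and (A2) are immediate from \eqref{eq:profile}. For (A3), fix $X\le Y$ and write
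\[
s(x,z)=m_C\big(q(x,z)-d_x+N_z-N_x\big)\qquad\text{for }(x,z)\in P(X,Y).
\]
There are four cases.
\begin{itemize}
\item If $x,z\in C$, then $m_C=|C|-\sigma$ and $s(x,z)=|J|-\sigma+|C\setminus J|-m_C=|J\setminus C|$. This is at least the number of non-members between $x$ and $z$.
\item If $x\in C$ and $z\notin C$, then $m_C\le|C|$ gives
\[
s(x,z)=|C_{>\max J}|-(m_C-|C_{<z}|)_+\ \ge\ |C_{>\max J}|-|C_{>z}|=-|C_{>z}\cap Y|.
\]
\item If $x\notin C$ and $z\in C$, then
\[
s(x,z)=|C_{<\min J}|-\min\{|C_{<x}|,m_C\}\ \ge\ -|C_{<x}\cap X|.
\]
\item If $x,z\notin C$, then $s(x,z)=\min\{|C_{<z}|,m_C\}-\min\{|C_{<x}|,m_C\}\ge0$.
\end{itemize}
Let $T$ be the set of triples $x<y<z$ with $x\in C\cap X$, $y\notin C$ and $z\in C\cap Y$. The bounds in the first three cases count triples of $T$. A triple contributes $+1$ to the pair $(x,z)$. It contributes $-1$ to the pair $(x,y)$ if $y\in Y$, and $-1$ to the pair $(y,z)$ if $y\in X$. Parts (ii) and (iv) of Lemma~\ref{lem:weights} now give
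\[
\sum_{(x,z)\in P(X,Y)}\phi(x,z)\,s(x,z)\ \ge\sum_{(x,y,z)\in T}\omega(x,y,z)\ \ge\ 0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lottery}
Consider an admissible profile with $d=\mathbf 1$. Its lottery always has at most $\lceil t\rceil$ coalitions, and at most $t$ in expectation. The expected social cost is at most the cost of the profile.
\end{lemma}
\begin{proof}
By (A2) and Lemma~\ref{lem:iron}, we have $0\le\bar N_x\le t-1$ for all $x$. So there are at most $\lfloor t+U\rfloor$ coalitions. This number is at most $\lceil t\rceil$, and its mean is $t$.

Now use the blocks obtained by ironing $N$. Fix blocks $X\le Y$, and abbreviate $P=P(X,Y)$ and $\Phi=\sum_P\phi(x,z)$. Applying Lemma~\ref{lem:iron} to the row and column sums of Lemma~\ref{lem:weights}(iii) yields
\[
\sum_P\phi(x,z)N_x\ge\Phi\,\bar N_X,\qquad \sum_P\phi(x,z)N_z\le\Phi\,\bar N_Y .
\]
Hence (A3) gives $\sum_P\phi(x,z)q(x,z)\ge\Phi\,(1-\bar N_Y+\bar N_X)$. The left side is also nonnegative, by (A1) and Lemma~\ref{lem:weights}(ii). By \eqref{eq:prob}, it follows that
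\[
\sum_P\phi(x,z)\,q(x,z)\ \ge\ \sum_P\phi(x,z)\Pr[x\text{ and }z\text{ share a coalition}].
\]
Sum over all pairs of blocks and multiply by two. By Lemma~\ref{lem:decomp}, the left side becomes the cost of the profile and the right side becomes the expected social cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
The profile of $w$ and its lottery do not depend on $D$. For every Monge $D$, this profile is admissible, since it is a nonnegative combination of the profiles in Lemma~\ref{lem:coalition}. Apply Lemma~\ref{lem:lottery} with $t=|w|$.
\end{proof}

\section{Core Stability}\label{sec:core}

We now obtain core allocations by duality. We then show that for $\sigma=0$ a familiar relaxation already implies admissibility.

\subsection{Core Existence}

\begin{theorem}\label{thm:core}
Let $D$ be Monge, let $\sigma\in\{0,1\}$, and let singletons have social cost zero. This includes every \textsc{Average} game on the line in which agents are happy in isolation.
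\begin{enumerate}
\item[(i)] For every fee $p\ge0$, the core is nonempty.
\item[(ii)] For every $k\in[n]$, there are a fee $p\ge0$ and a core allocation $\pi$ for $p$ that support every social optimum $\mathcal C$ with at most $k$ coalitions. That is, $\pi(C)=\SC(C)+p$ for all $C\in\mathcal C$, and $p=0$ if $|\mathcal C|<k$.
\item[(iii)] Both $\OPT(p)$ and $\OPT_k$ are attained by sorted coalition structures.
\end{enumerate}
For rational input, these allocations, fees and structures can be computed in polynomial time.
\end{theorem}
\begin{proof}
Let $K$ be the cone of admissible profiles. For (i), consider the linear program
\[
\min\Big\{2\sum_{x<z}D(x,z)Z_{xz}+pt\ :\ (d,Z,N,t)\in K,\ d=\mathbf 1\Big\}.
\]
By Lemma~\ref{lem:coalition}, every coalition structure gives a feasible point whose objective value is its total cost. By Lemma~\ref{lem:lottery}, for every feasible point some sorted structure is at least as good. So the value of the program is $\OPT(p)$, and a sorted structure attains it.

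Let $\pi$ be optimal dual multipliers for the equations $d=\mathbf 1$. All other constraints are homogeneous, so duality gives $\pi([n])=\OPT(p)$ and
\begin{equation}\label{eq:dual}
\sum_x\pi_xd_x\le2\sum_{x<z}D(x,z)Z_{xz}+pt\qquad\text{for all }(d,Z,N,t)\in K .
\end{equation}
At the profile of a coalition $C$, this reads $\pi(C)\le\SC(C)+p$. Thus $\pi$ is in the core.

For (ii), drop the term $pt$ from the objective and add the constraint $t\le k$. The lottery of a feasible point then never has more than $k$ coalitions. As before, the value is $\OPT_k$, and a sorted structure attains it. This completes (iii).

Duality now provides $\pi$ and a multiplier $p\ge0$ that satisfy \eqref{eq:dual} and $\pi([n])=\OPT_k+kp$. In particular, no coalition blocks $\pi$, so $\pi([n])\le\OPT(p)$. For a social optimum $\mathcal C$ with at most $k$ coalitions, we get
\[
\OPT_k+kp=\pi([n])\le\OPT(p)\le\sum_{C\in\mathcal C}\big(\SC(C)+p\big)=\OPT_k+|\mathcal C|\,p\le\OPT_k+kp .
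\]
Equality holds throughout, which proves (ii).

Both programs have $O(n^2)$ variables and $O(n^4)$ constraints. Their coefficients are given explicitly by \eqref{eq:rec}, \eqref{eq:q}, \eqref{eq:beta} and \eqref{eq:alpha}, so the programs and their duals can be solved in polynomial time. A best sorted structure is a shortest path from $0$ to $n$, where the arc $(a,b)$ represents the coalition $\{a+1,\dots,b\}$. For $\OPT_k$, the path may use at most $k$ arcs.
\end{proof}

Part (ii) describes a competitive market for the $k$ tutors. At the price $p$, the optimal classes break even, no other class would make a profit, and a tutor is idle only if the price is zero. The Monge property passes to subsets of the agents, so the theorem also applies to every subpopulation. In the language of cooperative games, the cost game is totally balanced.

\subsection{An Exact Relaxation for Clustering}

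The triangle relaxation of $k$-means~\cite{DK} minimizes $\sum_{x,z}D(x,z)Z_{xz}$ over symmetric matrices $Z\ge0$ subject to
\begin{equation}\label{eq:tri}
\sum_zZ_{xz}=1,\qquad \sum_xZ_{xx}\le k,\qquad
\tau(x,y,z):=Z_{yy}+Z_{xz}-Z_{xy}-Z_{yz}\ge0
\end{equation}
for all $x,y,z$.\footnote{For $n\ge3$ it suffices to impose $\tau\ge0$ on distinct triples, since $\tau(x,y,x)=\tau(x,y,u)+\tau(y,x,u)$. For $k$-means, fixing the trace at $k$ gives the same value in Theorem~\ref{thm:lp}, because splitting a cluster never increases its cost.}

\begin{theorem}\label{thm:lp}
Let $D$ be Monge and $\sigma=0$. For every $k\in[n]$, the value of the relaxation \eqref{eq:tri} is $\OPT_k$.
\end{theorem}
\begin{proof}
Given a structure with at most $k$ coalitions, set $Z_{xz}=1/|C|$ if $x$ and $z$ lie in the same coalition $C$, and $Z_{xz}=0$ otherwise. This matrix is feasible, and its objective value is the social cost of the structure.

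Conversely, let $Z$ be feasible. Then $n(Z_{yy}-Z_{xy})=\sum_z\tau(x,y,z)\ge0$ for all $x,y$. Extend $Z$ to a profile by
\[
d=\mathbf 1,\qquad t=k,\qquad N_x=\sum_{y<x}(Z_{yy}-Z_{xy}).
\]
By Lemma~\ref{lem:lottery}, it suffices to show that this profile is admissible. Condition (A1) is given. Condition (A2) holds because $0\le N_x\le\sum_y(Z_{yy}-Z_{xy})\le k-1$.

For (A3), let $(x,z)\in P(X,Y)$. Substituting $1=\sum_yZ_{xy}$ and collecting terms by $y$ gives
\[
q(x,z)-1+N_z-N_x=\sum_{x<y<z}\tau(x,y,z)+\sum_{y\in Y,\,y>z}(Z_{xz}-Z_{xy})+\sum_{y\in X,\,y<x}(Z_{xz}-Z_{yz}).
\]
In the second sum, $Z_{xz}-Z_{xy}=Z_{zz}-Z_{zy}-\tau(x,z,y)\ge-\tau(x,z,y)$. In the third sum, likewise, $Z_{xz}-Z_{yz}\ge-\tau(y,x,z)$. Multiply by $\phi(x,z)\ge0$, sum over $P(X,Y)$, and name each triple in increasing order. The left side of (A3) is then at least
\[
\sum_{(x,z)\in P(X,Y)}\ \sum_{x<y<z}\omega(x,y,z)\,\tau(x,y,z)\ \ge\ 0.\qedhere
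\]
\end{proof}

Suppose that $u_1,\dots,u_n\in\R^r$ and that each coordinate is nondecreasing or nonincreasing along the sequence. Then $D(x,z)=\|u_x-u_z\|^2$ is a sum of Monge dissimilarities, and for $\sigma=0$ the social cost is twice the $k$-means objective. So the relaxation is exact on all such inputs, with no assumption that the clusters are separated. Points on a line and planar Pareto fronts are examples.

\section{Maximum and Cutoff Costs}\label{sec:other}

Among the three cost functions of~\cite{HLSW}, only \textsc{Average} always admits a core allocation.

\begin{theorem}\label{thm:empty}
For both \textsc{Maximum} and \textsc{Cutoff}, there are an instance on the line and a fee for which the core is empty.
\end{theorem}
\begin{proof}
Both instances have five distinct values. Let $V_1,\dots,V_5$ be the corresponding sets of agents, in increasing order of value. The five coalitions
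\[
V_1\cup V_2,\quad V_2\cup V_3,\quad V_3\cup V_4,\quad V_4\cup V_5,\quad V_5\cup V_1
\]
cover every agent twice. If none of them blocks $\pi$, then $\pi([n])$ is at most half the sum of their total costs.

For \textsc{Maximum}, take the values $0,2,3,4,6$ with multiplicities $1,4,4,4,1$, and $p=14$. The five social costs are $10,8,8,10,12$. Hence $\pi([n])\le59$, whereas $\OPT(p)\ge60$.

For \textsc{Cutoff} with threshold $1$, take the values $1,2,3,4,5$ with multiplicities $2,1,20,1,2$, and $p=11/4$. The five social costs are $0,0,0,0,8/3$. Hence $\pi([n])\le197/24$, whereas $\OPT(p)\ge33/4=198/24$.

Appendix~\ref{app:empty} proves the two lower bounds on $\OPT(p)$.
\end{proof}

For \textsc{Cutoff}, half of the optimal total cost can still be recovered. This follows from the rounding for location games on a line~\cite{Kolen,GS}.

\begin{proposition}\label{prop:half}
Let $D$ be monotone, $\sigma\in\{0,1\}$ and $p\ge0$. There is an allocation $\pi$ with $\pi([n])\ge\OPT(p)/2$ that no coalition blocks.
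\end{proposition}
\begin{proof}
By duality, it suffices to show that $\OPT(p)\le2(\SC(w)+p|w|)$ for every fractional structure $w$. Put $Z_{xy}=\sum_{C\ni x,y}w_C/|C|$. Lay out consecutive segments of lengths $Z_{11},\dots,Z_{nn}$. Call $y$ a \emph{center} if its segment meets $U+\mathbb Z$, where $U$ is uniform in $[0,1)$. The total length is $|w|\ge1$, so there is almost surely a center, and the expected number of centers is at most $|w|$.

Let $\delta(x)$ be the least dissimilarity between $x$ and a center. For $r\ge0$, the set $I=\{y:D(x,y)\le r\}$ is an interval, so
\[
\Pr[\delta(x)>r]=\Big(1-\sum_{y\in I}Z_{yy}\Big)_+\le\sum_{y\notin I}Z_{xy}.
\]
Integrating over $r$ and summing over $x$ gives $\mathbb E\sum_x\delta(x)\le\sum_{x,y}D(x,y)Z_{xy}\le\SC(w)$.

Since $D$ is monotone, we can assign the agents to nearest centers so that each center receives an interval containing it. Cut each such interval directly after its center. This yields at most two coalitions per center. Within a resulting coalition $C$ we have $D(x,z)\le\max\{\delta(x),\delta(z)\}$, and therefore $\SC(C)\le2\sum_{x\in C}\delta(x)$. The expected total cost is thus at most $2\SC(w)+2p|w|$.
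\end{proof}

\section*{Conclusion}

For average distances on the line, with agents who are happy in isolation, payments within the coalitions protect the social optimum against every group that would form a coalition of its own at the same fee. The reason is that fractional coalition structures can be rounded to sorted ones without loss. This holds for all Monge dissimilarities, and it fails for \textsc{Maximum} and \textsc{Cutoff}.

Our lottery can create singletons even if the fractional structure has none. The proof therefore does not cover the setting of~\cite{HLSW} in which agents are unhappy in isolation, and we leave its core open. It would also be useful to find a direct formula for a core allocation, and to determine the exact fraction of the cost that can be recovered under \textsc{Cutoff} and \textsc{Maximum}.

\appendix

\section{Omitted Details from Section 1}\label{app:intro}

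We check that no coalition blocks the allocation of Example~\ref{ex:intro}. Consider a gap between consecutive members of a coalition, with $\ell\ge1$ members on its left and $r\ge1$ on its right. It contributes $2\ell r/(\ell+r-1)\ge2$ times its length to the social cost. So a coalition with smallest value $a$ and largest value $b$ has total cost at least $6+2(b-a)$.

The shares of all agents with values in $[a,b]$ exceed this bound only for the ranges $[4,8]$ and $[1,8]$, in both cases by $4/3$. Every share is at least $2$, so only $\{4,6,8,8\}$ and the grand coalition could block. The former has share and total cost both equal to $46/3$. The latter has share $64/3$ and total cost $98/3$.

\section{Omitted Details from Section 4}\label{app:empty}

\begin{proof}[Lower bound for \textsc{Maximum}]
We may assume that agents of equal value share a coalition. Indeed, moving all of them to the coalition in which such an agent pays least increases nobody's cost and creates no coalition. We can therefore name coalitions by their sets of values.

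The pairs $\{2,3\}$ and $\{3,4\}$ cost $8$, the pairs $\{0,2\}$ and $\{4,6\}$ cost $10$, and all other pairs cost at least $12$. The triple $\{2,3,4\}$ costs $20$, the triples $\{0,2,3\}$ and $\{3,4,6\}$ cost $23$, and all other triples cost at least $24$. Every set of four values costs at least $40$, and the grand coalition costs $56$.

A triple and its complementary pair thus cost at least $\min\{20+12,\,23+10,\,24+8\}=32$. Two disjoint pairs cost at least $18$. So structures with $1,2,3,4,5$ coalitions have social cost at least $56,32,18,8,0$, respectively. With $p=14$, their total costs are at least $70,60,60,64,70$.
\end{proof}

\begin{proof}[Lower bound for \textsc{Cutoff}]
Call two agents \emph{enemies} if their values differ by more than $1$. Call the four agents with value $1$ or $5$ \emph{extreme}. Three or more coalitions cost at least $33/4$ in fees. The grand coalition has $89$ pairs of enemies, so its total cost is $178/25+11/4>33/4$. It remains to show that two coalitions have social cost at least $11/4$.

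One of the two coalitions, say $H$, contains $h\ge10$ agents of value $3$. Let $C$ be the other one, and let $e$ be the number of extreme agents in $H$. Then $|H|\le h+e+2$, so $\SC(H)\ge2eh/(h+e+1)$.
\begin{itemize}
\item If $e\ge2$, then $\SC(H)\ge40/13>11/4$.
\item If $e=1$, then $\SC(H)\ge5/3$. The coalition $C$ contains both extreme values, so its graph of enemies is connected. It therefore has at least $|C|-1$ pairs of enemies, and $\SC(C)\ge2$.
\item If $e=0$, then $C$ consists of the four extreme agents and $j$ others, each an enemy of at least two extreme agents. For $j\ge1$, this gives $\SC(C)\ge2(4+2j)/(3+j)\ge3$. For $j=0$, the social cost of the structure is $8/3+2/21=58/21>11/4$.\qedhere
\end{itemize}
\end{proof}

\end{document}
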